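# Convexity Properties of Load Mappings with Applications to Globally Optimal Antenna and Power Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasibility of a cellular network design can be decided from the fixed point of a positive concave mapping, but the search for a good design is usually left to heuristics. We show that, for a given assignment of users, a large part of this search can be solved exactly. If the antennas follow the standard 3GPP pattern and serve their users through the main lobe, then the joint optimization of all tilts, azimuths, beamwidths, and powers in a load-coupled network is a convex problem after a change of variables. No linearization or high-SINR approximation is involved. Every local optimum is global, and the supported traffic can be maximized to any precision in polynomial time. We then determine all antennas for which planning is tractable. Unless P = NP, the problem has a polynomial-time approximation scheme if and only if the patterns that the antenna can radiate form a convex set in decibels. Among smooth symmetric beams steered by a tilt, only the parabola used in the standard has this property. Power control is essential: with fixed powers, tilt optimization is NP-hard even for the parabola.

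## I. Introduction

In networks based on orthogonal frequency division multiple access (OFDMA), the load of the base stations is commonly modeled as the fixed point of a positive concave mapping [1], [3]–[5]. Cavalcante, Shen, and Stańczak [1] associate a *lower bounding matrix* with every such mapping. They use it to exclude infeasible designs and to accelerate the computation of the load. Their motivation is network planning, where joint optimization of the control parameters is typically NP-hard and greedy methods have to test many configurations. The present study addresses the optimization problem itself.

Antenna tilts are the best-studied example. The closest earlier result is that of Partov, Leith, and Razavi [6]. They obtain a convex problem by fixing the powers and replacing the logarithmic gain of every interfering antenna with a linear approximation. Their model has no load coupling. Load-aware tilt adjustment is studied in [7], and the fixed point method in [8] is suboptimal in the downlink. More recent studies use gradient ascent [10] or search and learning techniques [9], [11]. To our knowledge, none of these studies guarantees global optimality for the exact downlink model. Several of them also vary the assignment of users to base stations. We keep the assignment fixed, as in [1] and [6].

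Our first objective is to show that joint antenna and power planning is exactly convex for the 3GPP pattern (Proposition 6). The starting point is an observation used in [1]: changing the powers changes the lower bounding matrix only by a diagonal similarity. Now, the logarithmic gain in direction $\theta$ of a parabolic beam with tilt $t$ is

$$-a(\theta-t)^2=-a\theta^2+2a\theta t-at^2 .$$

The only term that is nonlinear in $t$ does not depend on $\theta$, so it acts as a change of power. It therefore disappears from the spectral radius. In the full planning problem it can be moved into the power limit, where it has the sign required for convexity. This argument extends to azimuths, variable beamwidths, and the side lobes of interfering antennas.

Our second objective is to find the limits of this phenomenon. For an arbitrary antenna, we give a polynomial-time algorithm whose loss depends only on how far the set of patterns is from being convex in decibels (Proposition 4). We then prove that *every* failure of convexity makes planning NP-hard to approximate within some constant factor (Proposition 5). This dichotomy singles out the parabola (Proposition 7). We also show that the approximation in [6] cannot be avoided if the powers are fixed, unless P = NP (Proposition 8).

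Several ingredients are known. Convexity in logarithmic powers and demands is classical [4], [12], [13], and the optimality of full load is due to [5]. Our variables are the natural parameters of the Gaussian family in statistics, and Proposition 7 is a relative of the characterization of exponential location families in [14]. The idea of extracting a Boolean variable from a gap in a line segment appears in the study of semi-algebraic constraints [15]. There, arbitrary linear constraints are available. Here they have to be built from interference, with only one load constraint per base station.

Sect. II collects the model and known facts. Sect. III derives convexity properties of fixed points, Sect. IV proves the dichotomy, and Sect. V treats the antennas used in planning.

## II. Preliminaries

Vector inequalities, logarithms, and exponentials are component-wise, and $\mathbf 1$ is the vector of ones. There are $M\ge2$ base stations. The users are partitioned into nonempty sets $\mathcal N_1,\dots,\mathcal N_M$. A link $(i,j)$ is *serving* if $j\in\mathcal N_i$, and *interfering* otherwise.

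We denote by $s_{i,j}\in\mathbb R$ the natural logarithm of the power per resource unit that user $j$ receives from station $i$, relative to the noise. The array $s=(s_{i,j})$ has rows $s_i$. The demand $d_j>0$ is measured in nats per second per hertz of system bandwidth.

**Definition 1.** (Load mapping and margin) The load mapping $T_s:\mathbb R_+^M\to\mathbb R_{++}^M$ of [1], [3] is

$$[T_s(\nu)]_i:=\sum_{j\in\mathcal N_i}\frac{d_j}{\ln(1+\mathrm{SINR}_j)},\qquad \mathrm{SINR}_j:=\frac{e^{s_{i,j}}}{1+\sum_{k\ne i}\nu_ke^{s_{k,j}}}.$$

The *margin* of $s$ is

$$\kappa(s):=\max\{g\ge0 \mid gT_s(\nu)\le\nu\text{ for some }\nu\in[0,1]^M\}.$$

We also write $L(s):=\max_i[T_s(\mathbf 1)]_i$.

**Fact 1.** [1]–[4] The mapping $T_s$ is positive and concave, and it has at most one fixed point $\nu^\star(s)$. If $T_s(\nu)\le\nu$, then $\nu^\star(s)$ exists and $\nu^\star(s)\le\nu$. The lower bounding matrix $\mathbf M_s$ has zero diagonal and entries

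$$[\mathbf M_s]_{i,k}=\sum_{j\in\mathcal N_i}d_je^{s_{k,j}-s_{i,j}}\qquad(k\neq i).$$

The fixed point exists if and only if the spectral radius satisfies $\rho(\mathbf M_s)<1$.

A design is *feasible* if $\nu^\star(s)\le\mathbf 1$, or equivalently if $\kappa(s)\ge1$. The margin is the largest factor by which all demands can be multiplied without losing feasibility.

**Fact 2.** [12] If every entry of a non-negative matrix is either identically zero or a log-convex function of a parameter, then so is its spectral radius.

**Fact 3.** [16, Sect. 4.3] Let $Y\subset\mathbb R^n$ be a nonempty polytope given by rational inequalities. Let $f:\mathbb R^n\to\mathbb R$ be convex and computable to within $\delta$ in time polynomial in the input length and $\log(1/\delta)$. Then a point $x\in Y$ with $f(x)\le\min_Yf+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

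**Fact 4.** [17] Let $f_1,\dots,f_M$ be convex functions on a convex set $X$. If they are not all negative at any point of $X$, then some convex combination of them is non-negative on $X$.

The function $\psi(v):=-\ln\ln(1+e^{-v})$ is convex, increasing, and 1-Lipschitz. Indeed, with $z=e^{-v}$ we have

$$\psi'(v)=\frac{z}{(1+z)\ln(1+z)}\in\;]0,1[.$$

This quotient decreases in $z$, because its denominator is convex and vanishes at zero. In logarithmic coordinates, the load mapping is

$$F_i(u,s):=\ln[T_s(e^u)]_i=\ln\sum_{j\in\mathcal N_i}d_j\exp\psi\Big(\ln\big(1+\textstyle\sum_{k\ne i}e^{u_k+s_{k,j}}\big)-s_{i,j}\Big).\tag{1}$$

The second part of the next lemma is a form of the full load principle in [5].

**Lemma 1.** The following holds:

1. Let $\Delta,\Delta'\ge0$. If $s'\ge s-\Delta$ on serving links and $s'\le s+\Delta'$ on interfering links, then $T_{s'}\le e^{\Delta+\Delta'}T_s$.
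2. We have $\kappa(s)\ge1/L(s)$. Moreover, there is $\nu\in\;]0,1]^M$ such that $s'_{i,j}:=s_{i,j}+\ln\nu_i$ satisfies $1/L(s')\ge\kappa(s)$.
3. On every serving link, $s_{i,j}\ge\ln d_j-\ln L(s)$.

*Proof.* 1) The argument of $\psi$ in (1) increases by at most $\Delta+\Delta'$.

2) For the first claim, use $\nu=\mathbf 1$ in Definition 1. For the second, take $\nu$ attaining $\kappa(s)$. The pairs $(s',\mathbf 1)$ and $(s,\nu)$ produce the same interference, and the signals of station $i$ differ by the factor $\nu_i$. Since $\psi$ is 1-Lipschitz,
$$[T_{s'}(\mathbf 1)]_i\le[T_s(\nu)]_i/\nu_i\le1/\kappa(s).$$

3) Use $\ln(1+\mathrm{SINR}_j)\le e^{s_{i,j}}$. ∎

## III. Convex dependence of fixed points on control parameters

**Definition 2.** (Controls) A *control* consists of a set $X=X_1\times\dots\times X_M$ of designs and functions $s_{i,j}:X_i\to\mathbb R$. We write $\kappa^\star:=\sup_{x\in X}\kappa(s(x))$.

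- The control is *convex* if every $X_i$ is convex and $s_{i,j}$ is concave on serving links and convex on interfering links.
- The control *allows back-off* if, whenever a row $s_i$ is attainable, so is $s_i-y\mathbf 1$ for every $y\ge0$.

If back-off is allowed, Lemma 1.2 gives

$$\kappa^\star=1\big/\inf_{x\in X}L(s(x)).\tag{2}$$

**Proposition 1.** For a convex control, the following holds:

1. The set of designs for which $\nu^\star$ exists is convex, and each $\ln\nu_i^\star(s(x))$ is convex on it.
2. The function $\ln\kappa(s(x))$ is concave. In particular, the feasible designs form a convex set.
3. The function $\ln\rho(\mathbf M_{s(x)})$ is convex.

*Proof.* By (1) and the properties of $\psi$, each $F_i$ is jointly convex in $(u,s)$. It is nonincreasing in the serving entries of $s$ and nondecreasing in the interfering entries. Hence $F_i(u,s(x))$ is convex in $(u,x)$, and the set

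$$E:=\{(x,u,v)\in X\times\mathbb R^M\times\mathbb R\mid v+F_i(u,s(x))\le u_i\text{ for all }i\}$$

is convex. By Fact 1, $\nu^\star(s(x))$ exists exactly when $(x,u,0)\in E$ for some $u$, and $\ln\nu_i^\star$ is the minimum of $u_i$ over these $u$. Likewise, $\ln\kappa(s(x))$ is the maximum of $v$ subject to $(x,u,v)\in E$ and $u\le0$. This proves 1) and 2). The off-diagonal entries of $\mathbf M_{s(x)}$ are sums of log-convex functions, so 3) follows from Fact 2. ∎

Greedy planning methods often modify one station at a time. For convex controls and smooth costs, such a search has no suboptimal stopping points.

**Proposition 2.** Let $U$ be convex, differentiable, and nondecreasing on $\mathbb R^M$ or on $]-\infty,0[^M$. Put $\Phi(s):=U(\ln\nu^\star(s))$ where this is defined, and $\Phi(s):=\infty$ elsewhere. For a convex control, assume that $\Phi(s(x))$ is finite and cannot be reduced by changing a single $x_i$. Then $x$ minimizes $\Phi(s(\cdot))$ over $X$.

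Examples of such costs are $\sum_i\nu_i^q$ with $q>0$, and $\sum_i\nu_i/(1-\nu_i)$.

*Proof.* Let $J\ge0$ be the Jacobian of $T_s$ at $\nu^\star$. Concavity gives $J\nu^\star\le\nu^\star-T_s(0)<\nu^\star$, so $\rho(J)<1$. By the implicit function theorem, $\Phi$ is finite on an open set and differentiable there. It is convex by Proposition 1.1, applied with $s$ itself as the design. By Fact 1, it does not increase if serving entries increase or interfering entries decrease.

Fix $x'\in X$, and write $s=s(x)$ and $s'=s(x')$. Let $D_i$ be the array that agrees with $s'-s$ in row $i$ and vanishes elsewhere. Replace $x_i$ by $(1-\tau)x_i+\tau x_i'$, where $\tau\in\;]0,1[$. The resulting array is at least $s+\tau D_i$ on serving links and at most $s+\tau D_i$ on interfering links. Its cost is at least $\Phi(s)$ by assumption, so $\Phi(s+\tau D_i)\ge\Phi(s)$. Letting $\tau\to0$ gives

$$\langle\nabla\Phi(s),D_i\rangle\ge0.\tag{3}$$

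Summing over $i$ and using convexity, we obtain $\Phi(s')\ge\Phi(s)$. ∎

The spectral test in [1] excludes one design at a time. The next bound excludes all designs at once whenever its right-hand side is positive. Evaluating it requires only a separate optimization for each station.

**Proposition 3.** Assume that the control allows back-off. Let $\bar s$ be any array, and let $G$ be any convex combination of the functions $F_i(0,\cdot)$. Then

$$-\ln\kappa^\star\ \ge\ G(\bar s)+\sum_{i=1}^M\inf_{x_i\in X_i}\langle\nabla_{s_i}G(\bar s),\,s_i(x_i)-\bar s_i\rangle.\tag{4}$$

If the control is convex and the infimum in (2) is attained, then some choice of $\bar s$ and $G$ gives equality.

*Proof.* We have $\ln L\ge G$, and $G$ lies above its tangent plane at $\bar s$. Together with (2), this proves (4).

Now let $x^\star$ attain the infimum in (2), and put $\bar s=s(x^\star)$. Apply Fact 4 to the functions $F_i(0,s(x))+\ln\kappa^\star$. We obtain $G$ with $G(s(x))\ge-\ln\kappa^\star$ on $X$. Equality holds at $x^\star$, because $G\le\ln L$. Since $G$ has the same monotonicity as $\Phi$, the argument for (3) shows that every infimum in (4) is zero. ∎

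## IV. Complexity of planning with a given antenna

We now consider arbitrary antennas, tabulated on a finite set $\Theta$ of directions.

**Definition 3.** (Antennas and planning instances) An *antenna* is a nonempty compact set $\mathcal A\subset\mathbb R^\Theta$. Its elements are the logarithms of the patterns that it can radiate at full power. With power control, it can radiate the closed set

$$\mathcal P:=\{z-y\mathbf 1\mid z\in\mathcal A,\ y\ge0\}.$$

An instance of $\mathrm{PLAN}(\mathcal A)$ specifies the sets $\mathcal N_i$, rational demands $d_j$, rational logarithmic path gains $\gamma_{i,j}$, and directions $\theta_{i,j}\in\Theta$. A design selects $z_i\in\mathcal P$ for every station, and $s_{i,j}=\gamma_{i,j}+z_i(\theta_{i,j})$. The objective is to maximize the margin.

For a fixed antenna, we ask two questions:

- **Q1)** Which fraction of $\kappa^\star$ can be guaranteed in polynomial time?
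- **Q2)** When can this fraction be made arbitrarily close to one?

### A. A guarantee that is independent of the network

Define the *convexity defect* of the antenna by

$$\Delta(\mathcal A):=\sup_{\bar z\in\operatorname{conv}\mathcal A}\ \min\{\|\bar z-z\|_\infty\mid z\in\mathcal P,\ z\le\bar z\}.$$

It is finite, and it vanishes if and only if $\mathcal P$ is convex.

**Proposition 4.** For every antenna $\mathcal A$ and every $\varepsilon>0$, there is a polynomial-time algorithm for $\mathrm{PLAN}(\mathcal A)$ that returns a design with margin at least $e^{-\Delta(\mathcal A)-\varepsilon}\kappa^\star$.

*Proof.* Fix $\delta>0$, a finite $\delta$-net $z^1,\dots,z^m$ of $\mathcal A$, and rational vectors $q^l$ with $\|q^l-z^l\|_\infty\le\delta$. Relax the design of station $i$ to

$$\bar z_i=\sum_l\alpha_{i,l}q^l-y_i\mathbf 1,$$

where $\alpha_i$ is a probability vector and $y_i\ge0$. By (1), $\ln L$ is convex in $(\alpha,y)$. Consider the relaxed designs that are at least as good as a fixed reference design. On these, Lemma 1.3 bounds each $y_i$ by a number of polynomial length. Hence Fact 3 applies. By Lemma 1.1 and (2), it returns a relaxed design with $\ln L\le-\ln\kappa^\star+O(\delta)$.

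By the definition of $\Delta(\mathcal A)$, for each $i$ there are $l$ and $y\ge0$ such that

$$\bar z_i-(\Delta(\mathcal A)+O(\delta))\mathbf 1\le q^l-y\mathbf 1\le\bar z_i .$$

We find such a pair by trying each $l$ with the least $y\ge0$ that satisfies the second inequality. Assign $z^l-y\mathbf 1\in\mathcal P$ to station $i$. By Lemma 1.1, this increases $\ln L$ by at most $\Delta(\mathcal A)+O(\delta)$. The implied constants are absolute, so it suffices to take $\delta$ small. ∎

### B. Hardness for every nonconvex antenna

**Proposition 5.** If $\mathcal P$ is not convex, then there is $\eta>0$ such that it is NP-hard to distinguish instances of $\mathrm{PLAN}(\mathcal A)$ with $\kappa^\star\ge1+\eta$ from instances with $\kappa^\star\le1$.

We first show that a load constraint can imitate a linear inequality of a restricted form. A *service inequality* for station $k$ is

$$\sum_jw_j\big(z_k(\theta_j)-\xi_j\big)+c\ge0,\tag{5}$$

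where the weights $w_j>0$ sum to one, and each $\xi_j$ is either $0$ or an entry $z_l(\theta_j')$ with $l\ne k$. Its *type* is the pair $((w_j),c)$. A *system* contains exactly one service inequality for each station.

**Lemma 2.** Fix finitely many types and numbers $B,\varepsilon>0$. There exist $\eta>0$ and a polynomial-time map from systems with these types to instances of $\mathrm{PLAN}(\mathcal A)$ such that:

1. If the system has a solution with all $z_k\in\mathcal P$ and $\|z_k\|_\infty\le B$, then $\kappa^\star\ge1+\eta$.
2. If $\kappa^\star>1$, then some design violates no inequality of the system by more than $\varepsilon$.

*Proof.* Let $\Lambda$ be a large integer, and put $D:=\Lambda-\varepsilon/2$. Below, $o(\cdot)$ refers to $\Lambda\to\infty$ and is uniform over all systems. We eventually fix $\Lambda$ as a constant.

For each term $j$ of (5), create a user served by station $k$ in direction $\theta_j$. Give it a rational demand $d_j\in[w_jD,\,w_j(D+1/\Lambda)]$. Choose a rational $\tilde c$ within $1/\Lambda$ of $c$, and define the gains as follows:

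- If $\xi_j=0$, put $\gamma_{k,j}=\Lambda+\tilde c$.
- If $\xi_j=z_l(\theta'_j)$, put $\gamma_{k,j}=2\Lambda+\tilde c$, $\gamma_{l,j}=\Lambda$, and $\theta_{l,j}=\theta_j'$.
- Give every other link the logarithmic gain $-\Lambda-M$ and an arbitrary direction.

Write $r_j:=\ln(1+\mathrm{SINR}_j)$, evaluated at $\nu=\mathbf 1$, and $v_j:=z_k(\theta_j)-\xi_j+c$. Then (5) reads $\sum_jw_jv_j\ge0$.

1) For the given solution, the links in the third item contribute interference at most $e^{B-\Lambda}$. Thus $r_j=\Lambda+v_j+o(1)$, with $v_j$ bounded. Therefore

$$[T_s(\mathbf 1)]_k\le\Big(D+\frac1\Lambda\Big)\Big(\frac1\Lambda-\frac{\sum_jw_jv_j}{\Lambda^2}+o(\Lambda^{-2})\Big)\le1-\frac{\varepsilon}{4\Lambda}$$

for large $\Lambda$. By Lemma 1.2, the claim holds with $\eta=\varepsilon/(4\Lambda)$.

2) By (2), some design has $L\le1$, so $\sum_jw_j/r_j\le1/D$ at every station. In particular $r_j\ge w_jD$, which implies $r_j=\ln\mathrm{SINR}_j+o(1)$. Keeping only the relevant term in the denominator of the SINR gives $r_j\le\Lambda+v_j+o(1)$. By the inequality between the harmonic and arithmetic means,

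$$D\le\sum_jw_jr_j\le\Lambda+\sum_jw_jv_j+o(1).$$

Hence $\sum_jw_jv_j\ge-\varepsilon$ for large $\Lambda$. ∎

*Proof of Proposition 5.* We reduce from 3-SAT.

*(Caps)* A *cap* is an inequality $\sum_jw_jz_{l_j}(\theta_j)\le c$ with positive weights, normalized to sum to one. A system can contain any number of caps. To see this, fix $\theta_0\in\Theta$ and put $m_0:=\max_{z\in\mathcal P}z(\theta_0)$. For each cap, add a station $k$ with the service inequality

$$\sum_jw_j\big(z_k(\theta_0)-z_{l_j}(\theta_j)\big)+c-m_0\ge0.$$

If the cap holds, a pattern attaining $m_0$ satisfies this inequality. If this inequality holds up to $\varepsilon$, so does the cap.

*(A gap in $\mathcal P$)* Since $\mathcal P$ is closed and not convex, there are $z^0,z^1\in\mathcal P$ such that

$$z^\lambda:=z^0+\lambda(z^1-z^0)\notin\mathcal P\qquad\text{for all }\lambda\in\;]0,1[.$$

Let $\operatorname{avg}$ denote the average over $\Theta$, and write $z^1-z^0=h+\mu\mathbf 1$ with $\operatorname{avg}h=0$. We have $h\ne0$, because $\mathcal P$ is closed under back-off. Exchanging $z^0$ and $z^1$ if necessary, assume $\mu\ge0$. Choose $\theta_+$ with $h_+:=h(\theta_+)>0$, and an integer $R\ge1$ with $\sigma:=\mu/R\le h_+$. For $q=0,\dots,R$, define

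$$\pi_q(\lambda):=z^0+\lambda(h+q\sigma\mathbf 1).$$

Both $\pi_q(0)=z^0$ and $\pi_q(1)=z^1-(R-q)\sigma\mathbf 1$ belong to $\mathcal P$, and $\pi_R(\lambda)=z^\lambda$.

*(Variables)* For each Boolean variable, create $R+1$ stations, and write their patterns as $z^0+e_q$ for $q=0,\dots,R$. Their service inequalities are

$$\operatorname{avg}e_0\ge0,\qquad \operatorname{avg}e_q\ge\omega_q\,e_{q-1}(\theta_+)\quad(1\le q\le R),\tag{6}$$

where $\omega_q:=q\sigma/(h_++(q-1)\sigma)\in[0,1]$. These inequalities have the form (5). For each direction, use one term of weight $\omega_q/|\Theta|$ that refers to the preceding station, and one term of weight $(1-\omega_q)/|\Theta|$ with $\xi_j=0$. Here $\omega_0:=0$, and terms of zero weight are omitted. Define

$$\lambda:=\frac{e_0(\theta_+)}{h_+},\qquad\lambda':=-\frac1{h_+}\sum_{\theta\ne\theta_+}e_0(\theta),$$

so that $\lambda-\lambda'=|\Theta|\operatorname{avg}(e_0)/h_+$. We impose

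$$\operatorname{avg}e_0\le0,\qquad e_q(\theta)-\lambda\,(h(\theta)+q\sigma)\le0\quad\text{for all }q,\theta.\tag{7}$$

*(Clauses)* Give a positive literal the value $\lambda$ of its variable, and a negated literal the value $1-\lambda$. For each clause, impose

$$1-(\text{sum of the values of its three literals})\le0.\tag{8}$$

In (7) and (8), replace $\lambda$ by $\lambda'$ wherever its coefficient is negative. All coefficients of pattern entries are then non-negative, so these inequalities are caps after normalization. The resulting system has linear size. Its types belong to a finite set that depends only on $\mathcal A$.

*(Satisfiable formulas)* Let $\lambda\in\{0,1\}$ be the truth value of a variable, and give its stations the patterns $\pi_q(\lambda)$. Then $\lambda'=\lambda$, (6) and (7) hold with equality, and (8) holds. All patterns are bounded by a constant $B$. Lemma 2.1 gives $\kappa^\star\ge1+\eta$.

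*(Converse)* Assume $\kappa^\star>1$, and take the design given by Lemma 2.2. The constants in $O(\cdot)$ below depend only on $\mathcal A$ and the choices above.

We have $\operatorname{avg}e_0=O(\varepsilon)$, so $\lambda'=\lambda+O(\varepsilon)$. Hence (7) and (8) hold as written up to $O(\varepsilon)$. Put $f_q:=e_q-\lambda(h+q\sigma\mathbf 1)$. By (7), every entry of $f_q$ is at most $O(\varepsilon)$. By (6),

$$\operatorname{avg}f_0\ge-\varepsilon,\qquad\operatorname{avg}f_q\ge\omega_qf_{q-1}(\theta_+)-\varepsilon .$$

Induction on $q$ gives $\|f_q\|_\infty=O(\varepsilon)$. For $q=R$, this says that $z^\lambda$ is within $O(\varepsilon)$ of $\mathcal P$.

The compact segment $\{z^\lambda\mid 1/4\le\lambda\le3/4\}$ has positive distance from $\mathcal P$. For a sufficiently small constant $\varepsilon$, every variable therefore has $\lambda<1/4$ or $\lambda>3/4$. Declare it true in the second case. Every false literal has value below $1/4$. For small $\varepsilon$, (8) then forces a true literal in every clause. ∎

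Propositions 4 and 5 answer Q2) completely.

**Corollary 1.** Assume $\mathrm P\ne\mathrm{NP}$. Then $\mathrm{PLAN}(\mathcal A)$ has a polynomial-time approximation scheme if and only if $\mathcal P$ is convex.

**Remark 1.** Suppose that all patterns in $\mathcal A$ radiate the same total power, so that $\sum_\theta m(\theta)e^{z(\theta)}=1$ on $\mathcal A$ for some positive weights $m$. Then $\mathcal P$ is the intersection of $\mathcal A+\mathbb R\mathbf 1$ with the convex set $\{z\mid\sum_\theta m(\theta)e^{z(\theta)}\le1\}$. Since also $\mathcal P+\mathbb R\mathbf 1=\mathcal A+\mathbb R\mathbf 1$, the set $\mathcal P$ is convex exactly when $\mathcal A+\mathbb R\mathbf 1$ is. For such antennas, planning is tractable exactly when the patterns form an exponential family with a convex set of natural parameters.

## V. Applications in Antenna and Power Planning

### A. Joint optimization of tilts, azimuths, beamwidths, and powers

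We use the pattern in [18], and we omit the station index from the settings. A station chooses:

- a fraction $p\in\;]0,1]$ of its maximum power;
- a tilt $t_1$ and an azimuth $t_2$, with $t_r\in[t_r^-,t_r^+]$;
- curvatures $a_r\in[a_r^-,a_r^+]\subset\mathbb R_{++}$, where a half-power beamwidth $w$ corresponds to $a=1.2\ln(10)/w^2$.

The ranges may differ between stations, and they may be single points. User $j$ is seen from station $i$ at elevation $\theta_1$ and azimuth $\theta_2$, both of which depend on $(i,j)$. All angles are in degrees and lie in $[-360,360]$. The received power is given by

$$s_{i,j}=\gamma_{i,j}+\ln p+\beta\ln(a_1a_2)-\min\{V+H,\ A_1+H,\ A_2\},\tag{9}$$

$$V:=a_1(\theta_1-t_1)^2,\qquad H:=\min_{n\in\{-2,\dots,2\}}a_2(\theta_2+360n-t_2)^2 .$$

Here $A_1$ is the vertical side-lobe attenuation, and $A_2$ is the front-to-back attenuation. The constant $\beta\ge0$ is $0$ if the peak gain is fixed. It is $1/2$ if the peak gain is inversely proportional to the product of the beamwidths.

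**Assumption 1.** Stations serve their own users through the main lobe. That is, on serving links, the minimum in (9) equals $\sum_ra_r(\theta_r-t_r)^2$ for all admissible settings.

Nothing is assumed about the interfering links, the path gains, or the SINR.

**Proposition 6.** Under Assumption 1, the variables $x_i=(c,a_1,a_2,b_1,b_2)$ with

$$b_r:=a_rt_r,\qquad c:=\ln p+\beta\ln(a_1a_2)-a_1t_1^2-a_2t_2^2\tag{10}$$

form a convex control that allows back-off, and Propositions 1–3 apply. Furthermore:

1. Every local maximizer of the margin, as a function of the powers, tilts, azimuths, and beamwidths, is a global maximizer.
2. For rational data, a design with margin at least $(1-\varepsilon)\kappa^\star$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.
3. For fixed beamwidths, $\ln\rho(\mathbf M_s)$ is a convex function of the tilts and azimuths, and it does not depend on the powers.

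*Proof.* The change of variables (10) is a homeomorphism. The ranges become the linear constraints

$$a_r^-\le a_r\le a_r^+,\qquad a_rt_r^-\le b_r\le a_rt_r^+.\tag{11}$$

Put $Q_r:=b_r^2/a_r$, which is convex for $a_r>0$. The power limit becomes

$$\ln p=c+Q_1+Q_2-\beta\ln a_1-\beta\ln a_2\le0,\tag{12}$$

which is a convex constraint. Thus $X_i$ is convex, and back-off amounts to decreasing $c$.

For a fixed angle $\theta$, the function $\ell_r(\theta):=2b_r\theta-a_r\theta^2$ is linear in $x_i$, and $-a_r(\theta-t_r)^2=\ell_r(\theta)-Q_r$. On a serving link we therefore have

$$s_{i,j}=\gamma_{i,j}+c+\ell_1(\theta_1)+\ell_2(\theta_2),\tag{13}$$

which is affine. On an interfering link, put $\hat\ell_2:=\max_{|n|\le2}\ell_2(\theta_2+360n)$. Then (9) becomes

$$s_{i,j}=\gamma_{i,j}+c+\max\big\{\ell_1(\theta_1)+\hat\ell_2,\ \ Q_1-A_1+\hat\ell_2,\ \ Q_1+Q_2-A_2\big\},\tag{14}$$

which is convex. Hence the control is convex.

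1) A homeomorphism preserves local maximizers, and $\ln\kappa$ is concave in $x$ by Proposition 1.2.

2) Fix an admissible design $x^0$, and consider the admissible designs with $L\le L(s(x^0))$. On these, (12) bounds each $c$ from above, and Lemma 1.3 with (13) bounds it from below. Thus $|c|\le C$ for a computable integer $C$ of polynomial length. In particular, the infimum in (2) is attained.

Let $Y$ be the polytope defined by (11) and $|c|\le C$ at all stations. Define

$$v(x):=\max\{0,\ln p_1,\dots,\ln p_M\},\qquad f(x):=\ln L(s(x))+v(x).$$

For $x\in Y$, decreasing every $c$ by $v(x)$ gives an admissible design. By Lemma 1.1, this design has $\ln L\le f(x)$. Since $Y$ contains a minimizer of (2), we conclude that $\min_Yf=-\ln\kappa^\star$.

The function $f$ is convex, and it extends to a convex function on the whole space. To extend it, replace $Q_r$ by $\max_{t\in[t_r^-,t_r^+]}(2b_rt-a_rt^2)$, and continue $-\ln a_r$ by its tangent line below $a_r^-$. The extension can be evaluated in polynomial time by using (1) in the logarithmic domain. Fact 3 now gives $x\in Y$ with $f(x)\le-\ln\kappa^\star+\varepsilon/2$.

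Decrease every $c$ by $v(x)$, and round each $\ln p_i$ down by at most $\varepsilon/2$. By Lemma 1, the resulting design has margin at least $e^{-\varepsilon}\kappa^\star$.

3) By (13) and (14), the variables $c_1,\dots,c_M$ enter $[\mathbf M_s]_{i,k}$ only through the factor $e^{c_k-c_i}$. This is a diagonal similarity, so we may set them to zero when computing $\rho(\mathbf M_s)$. For fixed $a_r$, the variable $b_r$ is linear in $t_r$, and Proposition 1.3 applies. ∎

**Remark 2.** Other planning tasks are convex in the same variables. By Proposition 1.1 and (12), the transmit energy $\sum_i\nu_i^\star p_i$ is log-convex. The function $-\ln\mathrm{SINR}_j$, evaluated at the actual load $\nu^\star$, is convex. We may therefore add SINR targets and minimum received powers on serving links. We may also add the convex constraints $s_{i,j}\ge s_{k,j}$ for $j\in\mathcal N_i$, which keep each user attached to its strongest station.

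**Remark 3.** Assumption 1 cannot simply be dropped. Consider an antenna with a variable tilt only. Take two directions that stay in the main lobe and one that stays in the side lobe. The linear map

$$z\mapsto\big(z(\theta')-z(\theta),\ z(\theta'')-z(\theta)\big)$$

sends $\mathcal P$ to an arc of a parabola, so $\mathcal P$ is not convex and Proposition 5 applies.

If Assumption 1 fails, we can still use (13) on serving links. It never overestimates the signal, so the computed designs remain feasible. Alternatively, we can require the main-lobe condition of each design. This requirement is convex, because $a_r(\theta_r-t_r)^2=(a_r\theta_r-b_r)^2/a_r$.

### B. Other beam shapes

The parabola is usually regarded as a convenient fit to measured patterns. It is also the only smooth symmetric shape for which tilt and power planning is tractable.

**Proposition 7.** Let $\varphi:\mathbb R\to\mathbb R$ be even, nonconstant, and twice continuously differentiable, and let $t^-<t^+$. For finite $\Theta\subset\mathbb R$, put

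$$\mathcal A_\Theta:=\{(\varphi(\theta-t))_{\theta\in\Theta}\mid t^-\le t\le t^+\}.$$

The corresponding sets $\mathcal P_\Theta$ are all convex if and only if $\varphi(u)=\varphi(0)-au^2$ with $a>0$. For every other $\varphi$, Proposition 5 applies for some $\Theta$.

*Proof.* First let $\varphi(u)=\varphi(0)-au^2$ with $a\ne0$. If $|\Theta|\ge2$, then $\mathcal P_\Theta$ is an injective affine image of

$$\{(c,t)\mid c+at^2\le0,\ t^-\le t\le t^+\}.$$

This set is convex exactly when $a>0$. If $|\Theta|=1$, then $\mathcal P_\Theta$ is a half-line. It remains to show that convexity of all $\mathcal P_\Theta$ forces $\varphi''$ to be constant.

Take $\Theta=\{0,\theta,\theta'\}$. The curve

$$t\mapsto\big(\varphi(\theta-t)-\varphi(-t),\ \varphi(\theta'-t)-\varphi(-t)\big)$$

traces a linear image of $\mathcal P_\Theta$, hence a convex set. A continuously differentiable curve has zero area, so this set lies on a line. Differentiating in $t$, we see that any two of the functions $t\mapsto\varphi'(\theta-t)-\varphi'(-t)$ are linearly dependent. They are therefore all multiples of one continuous function $\chi$. Differentiating in $\theta$ gives

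$$\varphi''(\theta-t)=\alpha(\theta)\chi(t)\qquad(\theta\in\mathbb R,\ t^-\le t\le t^+)$$

for some function $\alpha$. Since $\varphi$ is even and nonconstant, $\varphi''$ is not identically zero, so $\chi$ has no zeros. For $0\le\tau\le t^+-t^-$, it follows that

$$\varphi''(u-\tau)=k_\tau\varphi''(u)\quad\text{for all }u,\qquad k_\tau:=\chi(t^-+\tau)/\chi(t^-)>0.$$

Evenness now yields

$$\varphi''(u)=\varphi''(-u)=k_\tau\varphi''(\tau-u)=k_\tau\varphi''(u-\tau)=k_\tau^2\varphi''(u).$$

Thus $k_\tau=1$ for all these $\tau$, and $\varphi''$ is constant. ∎

### C. Tilt optimization with fixed powers

Fixing the powers removes variables from the problem, but it also destroys its tractability.

**Proposition 8.** Fix $a>0$, and consider networks with $s_{i,j}=\gamma_{i,j}-a(\theta_{i,j}-t_i)^2$, where $t_i\in[-1,1]$ and $\theta_{i,j}\in\{-1,0,1\}$. There is $\eta>0$ such that it is NP-hard to distinguish $\kappa^\star\ge1-\eta/2$ from $\kappa^\star\le1-\eta$.

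*Proof.* We reduce from 3-SAT. Every station serves one user, in direction $0$. All serving links and all links named below have $\gamma=0$.

- Each variable has a station with demand $\ln(1+e^{-a})$.
- Each variable also has a guard station with demand $\ln(1+1/(1+e^{-a}))$. Its user lies in direction $0$ from the station of the variable.
- Each clause has a station with demand $\ln(1+1/(3+e^{-4a}))$. Its user lies in direction $-1$ from the stations of its positive literals and in direction $+1$ from those of its negated literals. We may assume that the three variables are distinct.

Round the demands up to rationals, by a factor of at most $1+\eta/4$. Give all other links the logarithmic gain $-\Lambda-M$, where $\Lambda$ is a large constant.

Suppose that the formula is satisfiable. Use tilt $1$ for true variables, $-1$ for false variables, and $0$ elsewhere. At full load, the named links cause interference $e^{-a}$ at each guard user and at most $2+e^{-4a}$ at each clause user. Thus $L\le1+\eta/2$ for large $\Lambda$, and $\kappa^\star\ge1-\eta/2$.

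Conversely, suppose that $(1-\eta)T_s(\nu)\le\nu\le\mathbf 1$ for some design. Let $o(1)$ refer to $\eta\to0$, uniformly over formulas. Since every signal is at most one, the interference is at most $e^{-a}+o(1)$ at guard users and at most $2+e^{-4a}+o(1)$ at clause users.

For a variable station $i$, put $y:=e^{-at_i^2}\in[e^{-a},1]$. Its own load constraint and that of its guard give

$$\nu_i\ge(1-\eta)\frac{\ln(1+e^{-a})}{\ln(1+y)},\qquad\nu_iy\le e^{-a}+o(1).$$

The function $y/\ln(1+y)$ is strictly increasing, so $y=e^{-a}+o(1)$. Hence $|t_i|=1-o(1)$ and $\nu_i=1-o(1)$. Read the truth values from the signs of the tilts. The user of a violated clause would receive interference at least $3-o(1)$, which is impossible for a sufficiently small constant $\eta$. ∎

## VI. Conclusions

For a fixed assignment of users, the complexity of antenna and power planning in load-coupled networks is decided by one property of the antenna: convexity of its set of patterns in decibels. With this property, the optimal margin can be approximated arbitrarily well in polynomial time. Without it, a constant loss is unavoidable unless P = NP, although the loss can be bounded independently of the network.

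The 3GPP antenna is on the tractable side whenever users are served through the main lobe. Its tilts, azimuths, beamwidths, and powers can then be optimized jointly to global optimality. A single certificate can also show that no setting carries the traffic. With fixed powers, the spectral radius of the lower bounding matrix remains log-convex in the tilts, but maximizing the margin becomes NP-hard.

We have not optimized the assignment of users or the choice of sites. The hardness proofs use arbitrary path gains, so they leave open the complexity of planning under a prescribed planar path-loss law.
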